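# A Direct Proof that Distances and Relative Distances Learn the Same Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider two models in which a student searches for a point of a metric space. In *Learning By Distances (LBD)* the teacher reports approximate distances to the target. In the *Relative Distances (RD)* model the teacher only compares two distances. Fraiman and Ben-David showed that in a bounded space the two models have the same learnable classes. Their proof refers to the proof of an earlier characterization of LBD learnability.

We give a self-contained proof of one paragraph, in which a single construction yields both implications. We then extend the theorem to unbounded spaces, and show that the exponential cost of the construction is unavoidable in either direction.

## 1 Introduction

We study the relation between two models of learning in metric spaces. The LBD model is due to Ben-David, Itai and Kushilevitz [BIK], who characterized its learnable classes, in bounded spaces, by the finiteness of their covering numbers. Fraiman and Ben-David [FB] introduced the RD model. They concluded that a class in a bounded space is RD-learnable if and only if it is LBD-learnable [FB, theorem 13].

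The proof in [FB] has two parts. One is the characterization of [BIK]. The other is the observation, left for the reader to verify, that the proof of that characterization also applies to comparisons.

We prove the equivalence directly (section 3). Given a student for either model, we list all the guesses it might make, and try them one by one. The new student does not use the answers, so it works in both models. The proof quotes no earlier result and does not treat the two directions separately. It needs no covering or packing estimate, and does not use the triangle inequality.

The underlying idea, that finitely many answers allow only finitely many guesses, is not ours. Counting the teacher's answers is the basis of the lower bound of [BIK] (quoted as theorem 2 in [FB]) and of its RD version [FB, section 7]. In the same spirit, Kulkarni, Mitter and Tsitsiklis [KMT] showed that arbitrary yes/no questions do not enlarge the family of classes learnable under a fixed distribution. Our simplification is to use this idea once, on its own, in place of two characterizations. It is a shorter route rather than a new method. We compare with [BIK] only through the account in [FB], and do not claim to simplify their counting step itself.

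In section 4 we turn to the number of queries. The same list of guesses gives the covering-number bounds of [BIK] and [FB], slightly sharpened. We also show that the list cannot be replaced by an efficient query-by-query simulation. Nothing after corollary 2 is needed for the equivalence.

## 2 Preliminaries

We recall the two models, following [FB].

Let $(X,d)$ be a metric space, $C\subseteq X$ a *concept class*, and $\epsilon>0$. The teacher holds a *target* $t\in C$. Every query of the student contains a point $x\in X$, which we call its *guess*. The teacher answers $SUCCESS$ exactly when $d(x,t)\le\epsilon$. The other answers depend on the model.

- **LBD with precision $\delta\ge0$.** The query is $x$. The answer is any number $r$, of the teacher's choice, with $|r-d(x,t)|\le\delta$.
- **RD.** The query is a pair $(y,x)\in X^2$. The answer is $1$, $2$ or $0$ according as $d(y,t)$ is smaller than, larger than or equal to $d(x,t)$. A student who just wants to guess $x$ can ask $(x,x)$.

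A *student* is a deterministic rule that chooses each query from the history so far. By induction, each query is determined by the preceding answers alone. A student *learns $C$ in $l$ queries* if, for every target in $C$ and all legal answers, it receives $SUCCESS$ within $l$ queries.

**Definition 1** *$C$ is* RD-learnable *if for every $\epsilon>0$ there are a finite $l$ and an RD student that learns $C$ in $l$ queries. It is* LBD-learnable *if the same holds in the LBD model for every $\epsilon>0$ and every precision $\delta\le\epsilon/2$.*

## 3 RD Vs. LBD

The following theorem moves a student from either model to the other, with no change in $\epsilon$.

**Theorem 1** *Let $X$ be bounded and let $\epsilon>0$. Suppose that a student $S$ learns $C$ in $l$ queries, either in the RD model or in the LBD model with some precision $\delta>0$. Then one fixed finite list of guesses learns $C$ in the RD model and in the LBD model with every precision.*

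**Proof** If $S$ is an LBD student, let its teacher round each distance down to a multiple of $\delta$, which is legal. Since $X$ is bounded, this teacher draws its answers from a finite set that does not depend on the target, and so does the RD teacher. Each guess is determined by the preceding answers, so, over all targets together, $S$ makes only finitely many different guesses in its first $l$ queries. Every target is within $\epsilon$ of one of these guesses, because $S$ succeeds. A student who tries all of them in turn therefore receives $SUCCESS$, in either model and whatever the other answers are. □

**Corollary 2** [FB, theorem 13] *In a bounded metric space, the RD-learnable classes are exactly the LBD-learnable classes.*

**Proof** Apply theorem 1 for each $\epsilon>0$, with $\delta=\epsilon/2$ when starting from the LBD model. □

**Remark** [FB] also consider *accurate* LBD teachers. These have $0\le\delta<\gamma/2$, where $\gamma$ is the infimum of the positive differences between the numbers $d(x,c)$, for $x\in X$ and $c\in C$. Theorem 1 holds for such teachers even when $\delta=0$. Indeed, $\gamma>0$ and $X$ is bounded, so there are only finitely many numbers $d(x,c)$, and the teacher can report them without rounding.

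The equivalence fails for the natural numbers with their usual metric [FB]. A small change in the rounding shows that unboundedness of the class is the only obstacle.

**Theorem 3** *In any metric space, $C$ is RD-learnable if and only if it is bounded and LBD-learnable.*

**Proof** For an RD student, the proof of theorem 1 does not use the boundedness of $X$. Hence an RD-learnable class is LBD-learnable. It also lies in finitely many balls of radius $\epsilon$, so it is bounded.

Conversely, let $C\neq\emptyset$ be LBD-learnable, with diameter $b<\infty$. Fix $t_0\in C$ and $\epsilon>0$, and put $\delta=\epsilon/2$. Let the teacher give to an unsuccessful guess $x$ the legal answer

$$d(x,t_0)+j\delta,\qquad\text{where}\quad j=\left\lfloor\frac{d(x,t)-d(x,t_0)}{\delta}\right\rfloor .$$

By the triangle inequality, $|j|\le b/\delta+1$. By induction, the successive values of $j$ determine the answers and the guesses. So a student that learns $C$ in $l$ queries again has finitely many possible guesses, and trying all of them learns $C$ in the RD model. □

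## 4 Bounds on the Number of Queries

In this section we estimate the length of the list in theorem 1, and show that exponential growth cannot be avoided.

### 4.1 General Bounds

Let $N=DIM(C,\epsilon)$ be the least number of closed balls of radius $\epsilon$, with centers in $X$, that cover $C$. Guessing the centers learns $C$ in $N$ queries in both models.

**Corollary 4** *Suppose that a student learns $C$ in $l$ queries. Then*

$$N\le 1+q+\cdots+q^{l-1},$$

*where $q=3$ in the RD model, and $q=\lceil (b-\epsilon)/(2\delta)\rceil$ in the LBD model with precision $\delta>0$ over a space of finite diameter $b>\epsilon$.*

**Proof** The teacher needs only $q$ answers other than $SUCCESS$. In the LBD model take $\epsilon+\delta,\ \epsilon+3\delta,\ldots,\epsilon+(2q-1)\delta$, since every distance in $(\epsilon,b]$ is within $\delta$ of one of these. There are then at most $q^{i-1}$ possibilities for the $i$-th guess. The balls around the possible guesses, for $1\le i\le l$, cover $C$. □

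For the RD model this says $l\ge\log_3(2N+1)$, where [FB] give $\log_4N$. For the LBD model it implies the bound $l\ge\log_pN$ of [BIK], where $p=\lceil(b-\epsilon)/\delta\rceil\ge2$.

### 4.2 The Cost of Changing Models

With an accurate teacher, two distance queries simulate one comparison [FB]. One might hope to prove corollary 2 by similar simulations, with an overhead that depends only on $\epsilon$, $\delta$ and the diameter. The next theorem rules this out in both directions.

**Theorem 5** *Let $\epsilon=1/2$, $\delta=1/10$ and $n=2^k$, where $k\ge1$. In finite metric spaces of diameter at most $2$ there exist:*

1. *a class that can be learned in $k+1$ RD queries but needs $n$ LBD queries;*
2. *a class that can be learned in $k+1$ LBD queries but needs at least $n/2$ RD queries.*

**Proof** In both parts $C=\{1,\ldots,n\}$, and all distances between distinct points lie in $[1,2]$. Thus the triangle inequality holds automatically, and a guess succeeds only if it is the target.

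1. Let $X=C$ and $d(i,j)=1+|i-j|/(10n)$ for $i\ne j$. The answer to $(j,j+1)$ is $1$ exactly when $t\le j$. So binary search identifies $t$ in $k$ comparisons, and one more query guesses it.

   For the lower bound we use the adversary for uniform sets from [FB, section 3]. The LBD answer $1$ is legal for every wrong guess. Give the student this answer $n-1$ times. Some target has not been guessed, and for that target all the answers were legal.

2. Let $X=C\cup\{x_1,\ldots,x_n\}$. Distinct points of $C$ are at distance $1$, and so are distinct points $x_i,x_j$. For $t\in C$ put

   $$d(x_j,t)=\begin{cases}1+\dfrac{j}{2n}&\text{if } j<t,\\[2mm] \dfrac32+\dfrac{j}{2n}&\text{if } j\ge t.\end{cases}$$

   The two values differ by more than $2\delta$, so the LBD query $x_j$ reveals whether $t\le j$. Binary search again succeeds in $k+1$ queries.

   Now order the points other than $t$ by their distance from $t$. The remaining points of $C$ come first, all tied. They are followed by $x_1,\ldots,x_n$ in strictly increasing order. Hence the RD answer to a pair that does not contain $t$ depends only on the pair. Give the student these answers. Fewer than $n/2$ pairs leave some $t\in C$ unmentioned. For that target all the answers were correct, and none was $SUCCESS$. □
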